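\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\off}{\operatorname{off}}
\newcommand{\NONE}{\textit{NONE}}

\begin{document}
\title{Feature Discovery via Adaptive Comparisons:\\ A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou, Chaudhuri and Kalai showed that adaptively chosen ``two-out-of-three'' queries uncover hidden features much faster than queries fixed in advance. Their most general result for hierarchies recovers a $D$-ary tree of $M$ features on $N$ examples with $O(N+MD^2\log(M/\delta))$ queries and failure probability at most $\delta$. We prove it with one application of the pigeonhole principle in place of their case analysis and charging argument, after two necessary repairs to the printed pseudocode. The proof gives the exact constant in the key estimate, and it shows that $O(N+MD^2)$ queries suffice without randomness. We also include proofs of the accompanying bounds for binary trees and independent features.
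\end{abstract}

\section{Introduction}

People are good at naming what two objects share and a third lacks. Shown a trout, a salmon and a sparrow, a crowd worker will probably say {\em fish}. Once the whole data set has been labeled for {\em fish}, there is no reason to display another triple that invites the same answer. Zou, Chaudhuri and Kalai \cite{ZCK} turned this observation into algorithms, and proved that it saves many queries when features are hierarchical or independent.

Their result consists of five query bounds, four of which have brief arguments. The substantial one, and our main subject, is their Proposition 4.3 on general feature trees. The difficulty there is that a triple may have no answer at all. An algorithm must know how many fruitless queries justify the conclusion that nothing is left to find, so one needs a lower bound on the fraction of triples that have an answer. The proof in \cite{ZCK} sorts triples by their lowest common ancestor and divides the nodes into heavy and light ones. It estimates the heavy nodes directly, and charges each light node to a disjoint family of triples elsewhere in the tree.

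We look at only a handful of examples. If every node has at most three children, then among any four leaves, two lie under the same child of the lowest common ancestor of all four. That child misses one of the other leaves, so one of the four triples has an answer. A random triple is a random triple from a random quadruple, and hence has an answer with probability at least $1/4$, whatever the shape of the tree. Lemma~\ref{lem:key} is this argument with $D+3$ in place of four, and Proposition~\ref{prop:main} follows from it.

The pseudocode printed in \cite{ZCK} omits two things that its analysis takes for granted, and read literally it can miss features with certainty. We repair both in Section~\ref{sec:general} and show in Appendix~\ref{app:hier} why this is needed. The class of trees, the exploration time, the query bound and the success probability are as claimed in \cite{ZCK}.

To make the comparison with non-adaptive algorithms self-contained, we also prove the other four bounds. For binary trees, $M$ adaptive queries suffice, while non-adaptive algorithms can need $M^3/24$ (Propositions~\ref{prop:bin} and~\ref{prop:binlow}). For independent features of equal frequency, the gap is linear versus exponential (Lemmas~\ref{lem:up} and~\ref{lem:low}). These four arguments are those of \cite{ZCK}, condensed and with one missing step supplied, and we claim no novelty for them.

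Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat hierarchical and independent features. Section 6 discusses sharpness and the removal of randomness.

\section{Related work}

The model, the algorithms and the five bounds are due to Zou, Chaudhuri and Kalai \cite{ZCK}, as is the plan of combining a density estimate with a union bound. We know of no other proof of their Proposition 4.3.

Learning a tree from triples has a longer history in a model where an answer only identifies the closest pair. See Pearl and Tarsi \cite{PT}, Kannan, Lawler and Warnow \cite{KLW}, and Emamjomeh-Zadeh and Kempe \cite{EK}. There, a binary tree on $N$ leaves takes $\Theta(N\log N)$ adaptive or $\Theta(N^3)$ non-adaptive queries. In the present model an answer, once labeled, reveals an entire cluster.

Bounding a density by averaging over small subsets is the classical argument of Katona, Nemetz and Simonovits \cite{KNS}. The work closest to our lemma is that of Czabarka, Dossou-Olory, Sz\'ekely and Wagner \cite{CDSW} on leaf-induced subtrees of $d$-ary trees. They determine the limiting maximum density of stars by induction and Muirhead's inequality. Both of our ingredients also occur in their paper, for other purposes: averaging in the proof of their Theorem 3, and the fact that many leaves force a non-star subtree in the proof of their Theorem 10. We combine the two at the smallest size where the second applies. No result of these papers is assumed below.

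\section{Preliminaries and Definitions}

There is a set $X$ of $N$ examples and a hidden set of $M\ge1$ binary features. We identify a feature with the set of examples that have it. Examples are {\em identical} if they have the same features. Logarithms are natural.

\begin{definition}
A feature \textbf{distinguishes} a triple if it contains exactly two of its three entries, and \textbf{separates} a pair if it contains exactly one of the two. A \textbf{triple query} returns a distinguishing feature and a \textbf{pair query} returns a separating feature. Each returns \NONE{} if there is no such feature.
\end{definition}

Our upper bounds hold however the crowd chooses among valid answers. As in \cite{ZCK}, a pair query on $x,y$ is simulated by the triple queries $(x,x,y)$ and $(x,y,y)$. Outside Section~\ref{sec:general} and the remarks on it, triples consist of distinct examples.

A feature is {\em known} once a query has returned it. It is then labeled on all examples, and as in \cite{ZCK} this labeling is not counted. A triple is {\em resolved} if a known feature distinguishes it or its answer is known to be \NONE. An algorithm is {\em non-adaptive} if it chooses all its triples, possibly at random, before seeing any answer.

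\begin{algorithm}[h]
\caption{Adaptive Triple \cite{ZCK}}
\begin{algorithmic}[1]
\STATE While there is an unresolved triple, query one chosen at random.
\STATE Output the known features and their labels.
\end{algorithmic}
\end{algorithm}

\section{Hierarchical Feature Models}

\begin{definition}
In a {\em feature tree}, the leaves are the examples and the internal nodes other than the root are the features. A feature contains exactly the leaves below it.
\end{definition}

We identify the root with $X$ and regard it as known from the start. Any two internal nodes are nested or disjoint as sets.

\subsection{Binary feature trees}

In a {\em proper binary} tree every internal node has two children, so $N=M+2$.

\begin{proposition}\label{prop:bin}
On a proper binary feature tree, Adaptive Triple makes exactly $M$ queries and finds every feature.
\end{proposition}

\begin{proof}
Three leaves divide two to one between the children of their lowest common ancestor. So every query returns a feature, which is new because the triple was unresolved. Given a feature $f$, take one leaf from each of its children and one from its sibling. Only $f$ distinguishes this triple, so the algorithm cannot stop without $f$.
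\end{proof}

A {\em generalist} always answers with the distinguishing feature nearest the root.

\begin{proposition}\label{prop:binlow}
Assign the examples to the leaves of a proper binary feature tree uniformly at random. A non-adaptive algorithm that finds every feature with probability at least $1/2$ needs at least $M^2/12$ queries, and at least $M^3/24$ against generalists.
\end{proposition}

\begin{proof}
A deepest feature $f$ consists of two leaves, and its sibling has at most two. Each query is a uniformly random triple of leaves. To return $f$ it must contain both leaves of $f$, which has probability $6/(N(N-1))<6/M^2$. For a generalist the third leaf must also belong to the sibling, since otherwise the parent of $f$ distinguishes the triple. This has probability at most $2/\binom N3<12/M^3$. Both claims follow from a union bound over the queries.
\end{proof}

\subsection{General feature trees}\label{sec:general}

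A feature tree is {\em $D$-ary leafy} if each internal node, including the root, has at most $D$ internal children, and none has an internal node as its only child. The number of leaf children is unrestricted. Different internal nodes are then different sets. Also $M<2N$, since at most $N$ nodes have one child and fewer than $N$ have more.

\begin{definition}
Let $f$ be known. The \textbf{parts} of $f$ are the maximal known features strictly inside $f$, together with the rest of $f$, called the \textbf{remainder}, if it is nonempty. The list $\off(f)$ has two copies of one example from the remainder, if there is one, and one example from every other part.
\end{definition}

These representatives may be chosen in any way, for instance at random. Entries of a list are always counted by position, so two copies are two entries.

\begin{algorithm}[h]
\caption{Adaptive Hybrid \cite{ZCK}, with the two repairs}\label{alg:hybrid}
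\begin{algorithmic}[1]
\REQUIRE The examples and an exploration time $\theta$.
\STATE While some pair is neither separated by a known feature nor known to be identical (directly or by transitivity), query such a pair.
\STATE Put the root and all known features in a queue.
\WHILE{the queue is nonempty}
\STATE Pop $f$ from the queue.
\STATE Run a {\em round}: form $\off(f)$, and query independent, uniformly random sets of three of its entries until a feature is returned or $\lceil\theta\rceil$ answers are \NONE. A round with fewer than three entries makes no query.
\STATE If the round returned a feature, push it and go back to Step 5 with the same $f$.
\ENDWHILE
\RETURN the known features and their labels.
\end{algorithmic}
\end{algorithm}

The two repairs are that the features found in Step 1 enter the queue, and that the remainder is represented in $\off(f)$.

\begin{proposition}[Adaptive Hybrid, Upper Bound]\label{prop:main}
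Let $0<\delta<1$ and $\theta=3D^2\log\frac M\delta$. On every $D$-ary leafy feature tree, Adaptive Hybrid stops after at most
\[ 2(N+M)+(2M+1)\lceil\theta\rceil=O\Bigl(N+MD^2\log\frac M\delta\Bigr) \]
triple queries. With probability at least $1-\delta$ it finds every feature.
\end{proposition}

The proof rests on the following lemma. A feature {\em splits} a list of examples if it contains at least two entries but not all of them.

\begin{lemma}\label{lem:key}
In a $D$-ary leafy feature tree, let $L$ be a list of examples, no three of them identical, that is split by some feature. Then three uniformly random entries of $L$, drawn without replacement, have a distinguishing feature with probability at least
\[ \frac{6}{(D+2)(D+3)}\ \ge\ \frac1{2D^2}. \]
\end{lemma}

\begin{proof}
Let $k=\min(|L|,D+3)$. Any $k$ entries are split by some feature. For $k=|L|$ this is the hypothesis. For $k=D+3$, let $v$ be the lowest internal node containing them. At most two of them are children of $v$, so at least $D+1$ lie in its at most $D$ internal children. One such child contains at least two, and by the choice of $v$ it does not contain all.

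A feature containing $s$ of the $k$ entries, where $2\le s<k$, distinguishes $\binom s2(k-s)\ge(s-1)(k-s)\ge k-2$ of their triples. Draw the random triple by first drawing $k$ entries and then three of those. It is distinguished with probability at least $(k-2)/\binom k3=6/(k(k-1))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Consider a round at $f$. Every known feature contains $f$, misses $f$, or lies within a part other than the remainder. So no known feature splits $\off(f)$, and any feature returned is new. For the same reason no known feature separates two examples of the remainder, so by Step 1 they are identical. Examples in different parts are separated, so no three entries of $\off(f)$ are identical.

{\em Number of queries.} Each pair query finds a new feature or merges two classes of examples known to be identical, so there are fewer than $N+M$ of them. At most $M$ rounds return a feature, and at most $M+1$ do not, one for each pop. This gives the stated bound.

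{\em Success probability.} Call a round at $f$ {\em live} if, when it starts, $f$ is the smallest known set containing some unknown feature $g$. Such a $g$ contains every part that it meets: the remainder consists of identical examples, and any other part meeting $g$ is nested with $g$ and cannot contain it. Thus $g$ is a union of parts. It is neither $f$ nor a single known feature, and the remainder has two entries, so $g$ splits $\off(f)$. By Lemma~\ref{lem:key}, given the past, a live round fails to return a feature with probability at most $e^{-\theta/(2D^2)}\le\delta/M$.

If the first $M$ live rounds succeed, no feature is left unknown. So the probability that any live round fails is at most $\delta$. Finally, suppose $g$ is never found, and let $f$ be the smallest set containing it that is known at the end. Then the last round at $f$ was live and failed.
\end{proof}

\section{Independent features}

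Now examples are drawn independently, and each has feature $f$ with probability $p_f\in(0,1)$, independently across features. Thus $f$ distinguishes a fresh triple with probability $q_f=3p_f^2(1-p_f)\le4/9$. As in \cite{ZCK}, the supply of examples is unlimited. This means that each query of Adaptive Triple is a fresh triple, conditioned on no known feature distinguishing it. The next two statements are Lemmas 5.3 and 5.4 of \cite{ZCK}, without the grouping of equal frequencies.

\begin{lemma}[Adaptive Triple]\label{lem:up}
Adaptive Triple finds every feature within $\sum_f 1/q_f$ queries in expectation. The same holds for its analogue with pair queries, with $q_f=2p_f(1-p_f)$.
\end{lemma}

The lower bound is against a {\em homogeneous crowd}, which returns the first distinguishing feature in some fixed order. This is the crowd used in the argument of \cite{ZCK}.

\begin{lemma}[Non-adaptive triple]\label{lem:low}
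Against a homogeneous crowd, the expected number of queries that a non-adaptive algorithm needs to find every feature is at least $(1-\max_f q_f)/\prod_f(1-q_f)$.
\end{lemma}

When every $p_f=1/2$, the two bounds are $8M/3$ and $1.6^{M-1}$. Both are proved in Appendix~\ref{app:ind}.

\section{Discussion}

The first bound in Lemma~\ref{lem:key} is exact for every $D$. Give the root two leaf children and $D$ feature children, one with two leaves and the others with one each. Exactly $D+1$ triples of these $D+3$ examples are distinguished, a fraction $6/((D+2)(D+3))$. The corresponding estimate in \cite{ZCK} is $1/(3D^2)$.

The proof also shows that randomness is unnecessary. In a live round, some feature splits the first $k=\min(|\off(f)|,D+3)$ entries. Each of these entries, inside the feature or outside it, belongs to a triple among them that the feature distinguishes. A round may therefore just try the at most $\binom{D+2}{2}$ triples among these entries that include the first one. No live round then fails, and every feature is found with certainty in $O(N+MD^2)$ queries.

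\begin{thebibliography}{9}

\bibitem{CDSW}
\'Eva Czabarka, Audace A.~V. Dossou-Olory, L\'aszl\'o A. Sz\'ekely, and Stephan Wagner.
\newblock Inducibility of $d$-ary trees.
\newblock arXiv:1802.03817, 2018.

\bibitem{EK}
Ehsan Emamjomeh-Zadeh and David Kempe.
\newblock Adaptive hierarchical clustering using ordinal queries.
\newblock In {\em Proceedings of SODA}, 2018. arXiv:1708.00149.

\bibitem{KLW}
Sampath Kannan, Eugene Lawler, and Tandy Warnow.
\newblock Determining the evolutionary tree using experiments.
\newblock {\em Journal of Algorithms}, 21:26--50, 1996.

\bibitem{KNS}
Gyula Katona, Tibor Nemetz, and Mikl\'os Simonovits.
\newblock A new proof of Tur\'an's graph theorem and remarks on some of its generalizations (in Hungarian).
\newblock {\em Matematikai Lapok}, 15:228--238, 1964.

\bibitem{PT}
Judea Pearl and Michael Tarsi.
\newblock Structuring causal trees.
\newblock {\em Journal of Complexity}, 2:60--77, 1986.

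\bibitem{ZCK}
James Y. Zou, Kamalika Chaudhuri, and Adam Tauman Kalai.
\newblock Crowdsourcing feature discovery via adaptively chosen comparisons.
\newblock In {\em Proceedings of HCOMP}, 2015. Numbering and pseudocode refer to arXiv:1504.00064.

\end{thebibliography}

\appendix

\section{Repairs in the hierarchical feature model}\label{app:hier}

This appendix explains how Section~\ref{sec:general} differs from the printed text of \cite{ZCK}. It is not used in any proof.

{\em The queue.} The printed algorithm starts its queue with the root alone, so it never explores a feature found in Step 1. Take $X=\{1,2,3,4\}$ with features $\{1,2,3\}$, $\{1,2\}$, $\{1\}$ and $\{3\}$. The pairs $(1,4)$, $(1,2)$ and $(2,3)$ may return $\{1,2,3\}$, $\{1\}$ and $\{3\}$, which ends Step 1. The list at the root has only one entry from $\{1,2,3\}$, so $\{1,2\}$ is never found.

{\em The remainder.} The printed $\off(f)$ represents known features only. Let the children of the root be three features with two leaves each. Step 1 finds exactly two of them, since these already separate all non-identical pairs. The root then has two representatives, and the third feature is lost. One entry for the remainder would not help, as the only triple would return \NONE. With two entries the feature is found.

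The analysis in \cite{ZCK} assumes that Step 1 finds every minimal feature and that the examples correspond to these features. When that is so, the second repair changes no query: only minimal features have a remainder, and their lists have just two entries.

{\em Identical examples.} Lemma 4.4 of \cite{ZCK} says that $3D^2\log(1/\delta)$ random triples find a feature of a non-star tree with probability at least $1-\delta$. Its proof keeps one example per minimal feature, and under that convention the claim follows at once from our Lemma~\ref{lem:key}. Some limit on identical examples is necessary. If the only feature has two examples, a random triple finds it with probability $6/(N(N-1))$, although $D=1$.

\section{Analysis of the independent feature model}\label{app:ind}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Number the features so that $q_1\le\dots\le q_M$. While exactly $j$ features are unknown, one of them, say $f$, has $q_f\ge q_j$. The conditioning on the next triple involves only known features, so $f$ distinguishes it with probability $q_f$. In that event the answer is a new feature. The expected wait for the next discovery is therefore at most $1/q_j$, and we sum over $j$. The argument for pairs is the same.
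\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Let $\ell$ be the last feature in the crowd's order. A query returns $\ell$ exactly when $\ell$ alone distinguishes it, which has probability $\tau=q_\ell\prod_{f\ne\ell}(1-q_f)$. Let $W$ be the index of the first query that returns $\ell$. A union bound gives $\Pr[W\le t]\le t\tau$ for all real $t\ge0$, even if the triples overlap. It remains to pass to the expectation, a step omitted in \cite{ZCK}. Since $2q_\ell\le8/9<1$,
\[ \mathbb{E}[W]\ \ge\ \int_0^{1/\tau}(1-t\tau)\,dt\ =\ \frac1{2\tau}\ \ge\ \frac{1-q_\ell}{\prod_f(1-q_f)}\ \ge\ \frac{1-\max_f q_f}{\prod_f(1-q_f)}. \qedhere \]
\end{proof}

\end{document}
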